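# The Logarithmic Price of Adjusting Regret in Robust Capacity Control

Claude

*Autonomous unpublished manuscript*

## Highlights

- Exact worst-case price of changing the regret parameter during a booking process
- A parameter-free policy within a logarithmic factor of the best parameter in hindsight
- A sharp factor of two on the protection lost by raising the parameter

## Abstract

Adjustable regret provides one booking policy and one revenue guarantee for each value of a control parameter $\beta$. The limits of adjusting this parameter are studied for the continuous single-leg problem with demand bounds, where the lower bounds fit within capacity. Let $c$ be the optimal competitive ratio. If $\beta$ may change during booking, the guarantees must be scaled down. The exact worst-case factor, over all online policies, is $2+\ln(1/c-1)$ for $c\le 1/2$ and $1/c$ otherwise. Conversely, one parameter-free policy earns, on every request sequence, at least $1/(4+\ln(1/c))$ of the revenue of the closed-form adjustable regret policy with the best $\beta$ in hindsight. This denominator is worst-case optimal up to an additive constant. Finally, raising $\beta$ can cut a protection level almost in half, but never by more than half.

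Keywords: revenue management, adjustable regret, competitive analysis, nested booking limits, lower bounds

## 1. Introduction

Robust capacity control sells a fixed stock of seats without a demand distribution. Ball and Queyranne (2009) find the best competitive ratio when nothing is known about demand, and Lan et al. (2008) solve the relative and absolute regret problems under demand bounds. Each of these criteria commits the seller to one level of conservatism.

Lan (2023) relaxes this commitment with the adjustable regret minimization (ARM) criterion of Lan (2021). For each $\beta\ge0$, a closed-form nested policy is shown to be optimal among all online policies. The parameter is meant to be tuned to the environment and corrected in real time, for instance by raising it when high fares are being turned away. Lan (2025) further proposes choosing it to maximize the guarantee at a likely scenario.

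The guarantees, however, are proved with $\beta$ held fixed, and the gain from tuning in capacity control is measured only by simulation. Lan (2023) also gives an example in which raising $\beta$ above one lowers a protection level, but does not bound the decline.

Several related studies ask one policy to meet more than one target. Balseiro et al. (2023) and Golrezaei et al. (2023) balance two ratios in capacity control with advice. Angelopoulos et al. (2024) decide whether a prescribed performance profile is feasible in one-way trading. Closest in spirit, Anunrojwong et al. (2024) compute pricing mechanisms that do well under the three classical robust criteria at once, and evaluate them on grids of instances with a different normalization of regret. These studies do not bound the cost of serving the whole ARM family. The best bound previously available appears to be the factor $1/c$ given by an optimally competitive policy.

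This paper replaces that factor by its logarithm and proves that the logarithm is necessary. For continuous problems whose lower demand bounds fit within capacity, the results are as follows.

(i) The exact worst-case price of keeping all ARM guarantees is $\Phi(1/c)$, where

$$\Phi(t)=\begin{cases}t,&1\le t\le2,\\ 2+\ln(t-1),&t\ge2.\end{cases}$$

The lower bound holds even if $\beta$ is only raised and each change is announced before the next request. For any finite set of parameter values, the upper bound extends to every decision problem with nonnegative revenue, randomization and a positive optimal competitive ratio.

(ii) Matching the actual revenue of the best closed-form ARM policy, chosen in hindsight for each sequence, costs a factor of at most $4+\ln(1/c)$. With $m$ classes the worst cases of both prices are $\ln m+O(1)$. With fare ratio $\rho$ they are $\ln(1+\ln\rho)+O(1)$.

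(iii) Every protection level keeps at least half its value when $\beta$ is raised, and one half is best possible.

Section 2 defines the two prices, and section 3 collects tools adapted from earlier work. Section 4 treats protection levels, and section 5 bounds the prices. Section 6 gives two numerical examples, and section 7 concludes.

## 2. Problem Specification

There are $n>0$ units of capacity and $m$ classes with fares $f_1>\dots>f_m>0$. A scenario $I$ is a finite sequence of requests, each with a class and a real size. Any part of a request may be accepted, and the decision is irrevocable. The profile $d$ of a scenario lists the total demand in each class. The uncertainty set $\Omega$ contains all sequences with $L\le d\le U$, where $L\ge0$ and $U\ne0$. As in Lan (2023), it is assumed that $\sum_jL_j\le n$.

Let $R(I;\pi)$ be the revenue of an online policy $\pi$. For a randomized policy it is the expected revenue on a sequence fixed in advance. The offline optimum depends only on the profile and is written $R^*(I)$ or $R^*(d)$. The optimal adjustable regret and the resulting *revenue guarantee* are

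$$Z(\beta)=\min_\pi\sup_{I\in\Omega}\,[\beta R^*(I)-R(I;\pi)],\qquad \Gamma_\beta(I)=\beta R^*(I)-Z(\beta).$$

The competitive ratio $c$ is the largest number such that some policy earns at least $cR^*(I)$ on all of $\Omega$.

A bucket vector $x\ge0$ defines a standard nested booking limit (SNBL) policy with limits $b_j=\sum_{i\ge j}x_i$ and $b_{m+1}=0$. It accepts as much of each request as possible while keeping the total sales in classes $j,\dots,m$ at most $b_j$ for every $j$. For $j=1,\dots,m+1$, write

$$S_j(d)=\sum_{i<j}f_id_i,\qquad F_j(x)=\sum_{i\ge j}f_ix_i,\qquad G_j(\beta)=\max_{L\le d\le U}[\beta R^*(d)-S_j(d)].$$

Put

$$g_j(\beta)=\frac{G_j(\beta)-G_{j+1}(\beta)}{f_j}\in[L_j,U_j],\qquad Y_i(\beta)=\sum_{j\le i}g_j(\beta).$$

The *ARM policy* of Lan (2023, equation (20)) has protection levels $y_i(\beta)=\min\{n,Y_i(\beta)\}$ for $i<m$. Its buckets are $x_j(\beta)=y_j(\beta)-y_{j-1}(\beta)$, with $y_0=0$ and $y_m=n$.

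**Definition 1 (Prices of Adjustment).** *The guarantee price $P_G$ is the infimum of all $P\ge1$ for which one online policy $\pi$ satisfies*

$$P\,R(I;\pi)\ge\Gamma_\beta(I)\qquad\text{for all }I\in\Omega,\ \beta\ge0.$$

*The revenue price $P_R$ is defined in the same way, with $R(I;x(\beta))$ in place of $\Gamma_\beta(I)$.*

The first price measures what can still be promised to a manager who remains free to change $\beta$. The second measures the advantage of perfect tuning over no tuning. The policy $x(\beta)$ earns at least $\Gamma_\beta$ (Proposition 3) and at most $R^*$, so

$$P_G\le P_R\le 1/c.$$

## 3. Benchmark Reduction

The tools in this section follow the critical class and low-before-high (LBH) arguments of Ball and Queyranne (2009), Lan et al. (2008) and Lan (2023). They are proved here in the generality needed later.

Let $\lambda_1=1/f_1$ and $\lambda_j=1/f_j-1/f_{j-1}$ for $j>1$. Summation by parts gives, for any numbers $H_j$ and $k\le m$,

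$$\sum_{j\le k}\lambda_jH_j=\sum_{j<k}\frac{H_j-H_{j+1}}{f_j}+\frac{H_k}{f_k}.\tag{1}$$

In particular, $\sum_{j\le m}\lambda_jF_j(x)=\sum_jx_j$.

The *critical class* of $x$ on $I$ is the smallest $k\le m+1$ for which the final sales in classes $k,\dots,m$ equal $b_k$. In the next proposition, bucket vectors may have any total.

**Proposition 1 (Nested Sales).**

*(a) If $k$ is the critical class of $x$ on a sequence $I$ with profile $d$, then all requests of classes $1,\dots,k-1$ are fully accepted, and $R(I;x)\ge S_k(d)+F_k(x)$.*

*(b) If $X_j\ge x_j$ for $j<v$ and $X_v\ge\sum_{i\ge v}x_i$, then $X$ accepts at least as much as $x$ of every request in classes $1,\dots,v$.*

*Proof.* (a) A rejection in class $l$ means that some limit $b_j$ with $j\le l$ has been reached, so $l\ge k$. Suppose $k\le m$, and let $A_i\le b_i$ be the final sales in classes $i,\dots,m$. Since $A_k=b_k$, the revenue from classes $k,\dots,m$ is

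$$f_kA_k-\sum_{i>k}(f_{i-1}-f_i)A_i\ \ge\ f_kb_k-\sum_{i>k}(f_{i-1}-f_i)b_i=F_k(x).$$

The case $k=m+1$ is immediate.

(b) After a prefix with profile $d$, total sales equal $\min_{j\le m+1}(\sum_{i<j}d_i+b_j)$. Indeed, every term is an upper bound, and the critical class gives equality. A further request of class $l$ and size $\delta$ raises the terms with $j>l$ by $\delta$. The amount accepted is therefore

$$\min\Big\{\delta,\ \Big(\min_{j\le l}\ \max_{l<k\le m+1}\ \sum_{j\le i<k}(x_i-d_i)\Big)^+\Big\}.$$

Let $l\le v$. An inner sum with $k\le v$ does not decrease when $X$ replaces $x$. An inner sum with $k>v$ is at most the sum for $X$ with $k=v+1$. $\square$

Let $\mathrm{LBH}[d]$ present one request of size $d_j$ for each class, in the order $j=m,\dots,1$. Let $a_j(\pi)$ be the expected sales of $\pi$ in class $j$ on $\mathrm{LBH}[U]$.

**Proposition 2 (Attainable Benchmarks).** *Let $B$ be a bounded nondecreasing function of the profile, and put $B_j=\sup_{L\le d\le U}(B(d)-S_j(d))^+$. Some online policy earns at least $B$ throughout $\Omega$ if and only if*

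$$B_{m+1}=0\qquad\text{and}\qquad\sum_{j\le m}\lambda_jB_j\le n.$$

*In that case an SNBL policy does so, and every policy $\pi$ that does so satisfies $F_j(a(\pi))\ge B_j$ for all $j$.*

*Proof.* By monotonicity, the supremum defining $B_j$ may be restricted to profiles with $d_i=U_i$ for $i\ge j$. For such a profile, $\mathrm{LBH}[d]$ agrees with $\mathrm{LBH}[U]$ through class $j$. So $\pi$ earns at most $F_j(a(\pi))+S_j(d)$ on it. Hence $F_j(a(\pi))\ge B_j$, and necessity follows from (1).

Conversely, take $x_j=(B_j-B_{j+1})/f_j\ge0$. Then $F_j(x)=B_j$ and $\sum_jx_j\le n$. Proposition 1(a) gives $R(I;x)\ge S_k(d)+B_k\ge B(d)$. $\square$

**Proposition 3 (ARM Policy, after Lan 2023).** *The policy $x(\beta)$ attains $Z(\beta)$. If $Y_m(\beta)>n$, every policy $\pi$ attaining $Z(\beta)$ has $a(\pi)=x(\beta)$.*

*Proof.* The argument $\beta$ is omitted.

**Case 1**: $Y_m\le n$. Then $x\ge g$, so $F_j(x)\ge G_j-G_{m+1}$. By Proposition 1(a) the regret is at most $G_{m+1}$, and Proposition 2 allows nothing smaller.

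**Case 2**: $Y_m>n$. With $z=G_1-F_1(x)$, the definition of $x$ gives $F_j(x)=(G_j-z)^+$. The regret is thus at most $z$. Since $\sum_j\lambda_j(G_j-z)^+=n$, Proposition 2 excludes any smaller value. It also forces $F_j(a(\pi))=F_j(x)$ for all $j$ and every optimal $\pi$. $\square$

Some facts about $\beta\le1$ are used repeatedly. Let

$$D^j=(L_1,\dots,L_{j-1},U_j,\dots,U_m),\qquad T_j=G_j(1).$$

An extra unit of class $i$ demand adds at most $f_i$ to $R^*$, so $D^j$ attains $G_j(\beta)$ when $\beta\le1$. Consequently, for $0\le\beta\le1$,

$$G_j(\beta)=\beta T_j-(1-\beta)S_j(L),\qquad g_j(\beta)=(1-\beta)L_j+\beta g_j(1).\tag{2}$$

The number $T_j$ is the best revenue from classes $j,\dots,m$ with demands $U$ and capacity $n-\sum_{i<j}L_i$. In particular, $0\le T_j\le nf_j$ and $T_{m+1}=0$. With $\rho=f_1/f_m$, Proposition 2 then recovers the bound of Ball and Queyranne (2009):

$$1/c\le\sum_j\lambda_jf_j\le\min\{m,\ 1+\ln\rho\}.\tag{3}$$

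## 4. Protection Levels

Above $\beta=1$, the maximizing profiles move with both $j$ and $\beta$, and (2) fails. This is handled by freezing the maximizer of one class and reusing it for all higher fares.

**Proposition 4 (Frozen Scenario).** *Let $d^*$ attain $G_{i+1}(\beta)$, chosen with $d^*_l=U_l$ for $l>i$. Put $d^j=(d^*_1,\dots,d^*_{j-1},U_j,\dots,U_m)$. Then*

$$Y_i(\beta)\ge\sum_{j\le i}d^*_j+\beta\sum_{j\le i}\frac{R^*(d^j)-R^*(d^{j+1})}{f_j},\tag{4}$$

*and every term on the right is nonnegative. This also holds with tied fares.*

*Proof.* The numbers $H_j=\beta R^*(d^j)-S_j(d^*)$ satisfy $H_j\le G_j(\beta)$, with equality at $j=i+1$. By (1),

$$Y_i(\beta)=\sum_{j\le i}\lambda_jG_j(\beta)-\frac{G_{i+1}(\beta)}{f_i}\ \ge\ \sum_{j\le i}\lambda_jH_j-\frac{H_{i+1}}{f_i}=\sum_{j\le i}\frac{H_j-H_{j+1}}{f_j}.$$

The last sum is the right side of (4). Its terms are nonnegative because $d^j\ge d^{j+1}$. $\square$

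**Theorem 1 (Halving).** *For all $0\le\beta\le\beta'$ and $i<m$,*

$$y_i(\beta')\ge\tfrac12\,y_i(\beta).$$

*The constant $1/2$ cannot be increased, even with three classes, $\beta=1$, and $\beta'$ arbitrarily close to one.*

*Proof.* It suffices to show $2Y_i(\beta')\ge\min\{n,Y_i(\beta)\}$. Both sides are continuous and positively homogeneous in $(n,L,U)$, so these data may be taken integral.

Split each class $j$ into $U_j$ unit classes with the same fare. Of these, $L_j$ are *sure*, with bounds $[1,1]$, and the rest are *optional*, with bounds $[0,1]$. The values of $G$ and $Y$ at the original class boundaries do not change. Renumber by units, and put $f_l=0$ beyond the last unit.

At stage $j$, give unit $l$ the score $(\beta-1)f_l$ if it is optional and $l<j$, and the score $\beta f_l$ otherwise. Maximizing jointly over the profile and the offline allocation shows that

$$G_j(\beta)+S_j(L)=\text{the sum of the $n$ largest scores at stage }j.\tag{5}$$

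Among the first $i$ units, let $s$ be sure and let $j_1<\dots<j_h$ be optional. Note that $j_p\le p+s$.

**Lower bound at $\beta'$.** By (5), $G_{i+1}(\beta')$ is attained by a profile $d^*$ containing every unit except $j_{k+1},\dots,j_h$, for some $0\le k\le h$. Indeed, the scores of $j_1,\dots,j_h$ are nonincreasing if $\beta'>1$, and otherwise $k=0$ can be used.

Proposition 4 gives $Y_i(\beta')\ge s+k$, which settles the case $2(s+k)\ge n$. It may therefore be assumed that

$$s+2k<n.\tag{6}$$

For $p>k$, the offline solution for $d^{j_p}$ takes the units present among the first $n+p-k-1$. These include $j_p$, by (6). Removing $j_p$ admits unit $n+p-k$. Hence (4) becomes

$$Y_i(\beta')\ge s+k+\beta'\sum_{p=k+1}^he_p,\qquad e_p=1-\frac{f_{n+p-k}}{f_{j_p}}\in[0,1].\tag{7}$$

**Upper bound at $\beta$.** Stages $j_p$ and $j_p+1$ differ only in the score of $j_p$. Among the first $n+p$ positions, the $n$ positions other than $j_1,\dots,j_p$ have scores at least $\beta f_{n+p}$. If an optimal selection in (5) uses $j_p$, one of these positions is free to replace it. Thus

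$$g_{j_p}(\beta)\le\beta\,(1-f_{n+p}/f_{j_p}).$$

For $k<p\le h-k$, condition (6) gives $j_{p+k}\le p+k+s\le n+p-k$. Therefore

$$\frac{f_{n+p}}{f_{j_p}}=(1-e_{p+k})\frac{f_{j_{p+k}}}{f_{j_p}}\ge(1-e_{p+k})(1-e_p)\ge1-e_p-e_{p+k},$$

and so $g_{j_p}(\beta)\le\beta(e_p+e_{p+k})$. There remain $s$ sure units and at most $2k$ optional units, each with $g_j\le1$. Comparison with (7) yields

$$Y_i(\beta)\le s+2k+2\beta\sum_{p=k+1}^he_p\le2Y_i(\beta').$$

**Sharpness.** Take $n=2$, $L=0$, $U=(1,1,1)$ and $f=(M^2,M+1,M)$ with $M\ge2$. Let $\beta'=M/(M-1)$. From (5),

$$G(1)=(M^2+M+1,\ 2M+1,\ M,\ 0),$$

$$G(\beta')=\beta'\,(M^2+M+1,\ 2M+1,\ 2M,\ M+1+1/M).$$

Hence $y_2(1)=2-1/M$ and $y_2(\beta')=1+M/(M^2-1)$. As $M\to\infty$, their ratio $y_2(\beta')/y_2(1)$ tends to $1/2$, and $\beta'$ tends to one. $\square$

In this example $Y_3>n$ at both parameter values. By Proposition 3, no other choice of optimal policy avoids the decline.

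A larger $\beta$ can thus give more seats to the lowest fare. The next result limits which classes it can open. Define the nondecreasing sequence

$$Q_k=\sum_{j\le k}\lambda_jT_j=Y_{k-1}(1)+T_k/f_k.\tag{8}$$

**Proposition 5 (Limited Reach).** *If $\beta\ge1$ and $x(\beta)$ has a positive booking limit for class $k$, then $Q_k\le3n$.*

*Proof.* Since $Q_1\le n$, let $k>1$. The hypothesis means that $Y_{k-1}(\beta)<n$. Apply Proposition 4 with $i=k-1$, and put

$$\bar d=(d^*_1,\dots,d^*_{k-1},0,\dots,0),\qquad\sigma=\sum_l\bar d_l,\qquad N=n-\sigma,\qquad A=S_k(d^*).$$

As $\beta\ge1$, inequality (4) gives

$$0\le\sum_{j<k}\frac{R^*(d^j)-R^*(d^{j+1})}{f_j}<N.$$

Also $R^*(d^k)\le A+Nf_k$. By (1),

$$\sum_{j\le k}\lambda_j\,(R^*(d^j)-A)\le2N.\tag{9}$$

Fix $j\le k$. Let $\alpha\le U$ be an allocation on classes $j,\dots,m$ with total at most $n$ and revenue $T_j$. The allocation $\bar d+(N/n)(\alpha-\bar d)^+$ is bounded by $d^j$ and has total at most $\sigma+N=n$. Hence

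$$R^*(d^j)-A\ge\frac Nn\,\big(T_j-F_j(\bar d)\big).$$

Multiplying by $\lambda_j$, summing, and using (9) gives $Q_k\le\sigma+2n\le3n$. $\square$

## 5. Price of Adjustment

The lower bound comes first. It is then matched exactly for guarantees, and up to an additive constant for revenues.

**Theorem 2 (Lower Bound).** *For every $t>1$ and $\varepsilon>0$, there is an instance with $c\ge1/t$ and $P_G\ge\Phi(t)-\varepsilon$. The bound holds even if $\beta$ stays in $[0,1]$ and never decreases, each new value is announced before the next request, and only the guarantee of the final value is required.*

*Proof.* Take $n=1$, $f_j=M^{-j}$ with $M>1$, and $L_m=U_m=1$. For $j<m$, take $L_j=0$ and $U_j\in(0,1]$, and put $W_j=\sum_{i\le j}U_i$. Let $I_j=\mathrm{LBH}[D^j]$. Here $T_j=R^*(I_j)$ for $j\le m$, with $T_m=f_m$ and

$$(1-1/M)f_jU_j\le T_j-T_{j+1}\le f_jU_j\qquad(j<m).\tag{10}$$

By (1), $\sum_j\lambda_jT_j\le1+W_{m-1}$. Proposition 2 and (2) give $c\ge1/(1+W_{m-1})$.

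Set $\beta_m=0$, and $\beta_j=1/\max\{1,W_j\}$ for $j<m$. For $j<m$, the benchmark $B=\beta_j(R^*-T_{j+1})$ has $B_{m+1}=0$ and $B_i=\beta_j(T_i-T_{j+1})^+$ for $i\le m$. It is attainable, since

$$\sum_i\lambda_iB_i=\beta_j\sum_{i\le j}\frac{T_i-T_{i+1}}{f_i}\le\beta_jW_j\le1.$$

Thus $Z(\beta_j)\le\beta_jT_{j+1}$, and (10) gives

$$\Gamma_{\beta_j}(I_j)\ge(1-1/M)\beta_jf_jU_j.$$

Also $\Gamma_0(I_m)\ge f_m$, because the demand of class $m$ is certain.

Let the manager start at $\beta_m$ and announce $\beta_j$ just before a class $j$ request arrives. The announcements depend only on the class of the arriving request, so a policy that hears them is still an ordinary online policy $\pi$. The sequences $I_j$ are prefixes of $\mathrm{LBH}[U]$, and $\pi$ earns $F_j(a(\pi))$ on $I_j$.

Suppose this is at least $\Gamma_{\beta_j}(I_j)/P$ for every $j$. Since $\sum_j\lambda_jF_j(a(\pi))\le1$ and $\lambda_jf_j\ge1-1/M$, it follows that

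$$P\ge\Big(1-\frac1M\Big)^2\Big(1+\sum_{j<m}\frac{U_j}{\max\{1,W_j\}}\Big).\tag{11}$$

Choose $U_j=(t-1)/(m-1)$ for $j<m$, and let $m,M\to\infty$. The right side tends to

$$1+\int_0^{t-1}\frac{ds}{\max\{1,s\}}=\Phi(t).\qquad\square$$

The matching upper bound uses no feature of capacity control. Its weights $d\theta/\theta$ are borrowed from randomized search and pricing (El-Yaniv et al. 2001, Eren and Maglaras 2010). Here they are placed on guaranteed fractions of the offline revenue, instead of on prices.

**Theorem 3 (Blending).** *Consider any decision problem with $0\le R(I;\pi)\le R^*(I)<\infty$ in which policies may be mixed at random. Suppose its optimal competitive ratio $c\in(0,1]$ is attained. Let $\mathcal B\subset[0,\infty)$ be a finite set of parameters for which $Z(\beta)$ is finite and attained. Then one mixture $\pi$ satisfies*

$$\Phi(1/c)\,R(I;\pi)\ge\Gamma_\beta(I)\qquad\text{for all }I\text{ and all }\beta\in\mathcal B.$$

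*In the problem of section 2, one SNBL policy does this for all $\beta\ge0$. Hence $P_G\le\Phi(1/c)$.*

*Proof.* Let $\pi_\beta$ attain $Z(\beta)$, and put $\ell_\beta(r)=\beta r-Z(\beta)$. Then $\ell_\beta(r)\le r$ at every value $r$ taken by $R^*$. If $c\ge1/2$, the $c$-competitive policy suffices.

Otherwise put $\kappa=c/(1-c)$, so that $c<\kappa<1$. Weights are assigned to policies in three groups. Only scenarios with $r=R^*(I)>0$ need checking.

**Base.** Give weight $1/(1-c)$ to the $c$-competitive policy. Its weighted revenue is at least $\kappa r$.

**Parameters with $Z(\beta)<0$.** For these, $\pi_\beta$ is $\beta$-competitive, so $\beta\le c$. Let $r_0=\inf_IR^*(I)$, and let $\beta_0$ maximize $\ell_\beta(r_0)$ among them. Give weight $1-\kappa$ to $\pi_{\beta_0}$. For each $\beta$ in this group, consider the affine function

$$\kappa r+(1-\kappa)\ell_{\beta_0}(r)-\ell_\beta(r).$$

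Its slope is at least $\kappa-c>0$, and its value at $r_0$ is at least $\kappa(r_0-\ell_{\beta_0}(r_0))\ge0$. This weight and the base therefore cover every guarantee in the group.

**Parameters with $Z(\beta)\ge0$.** For $\theta\in(\kappa,1]$, each set $\{r>0:\ell_\beta(r)\ge\theta r\}$ is empty or a half-line unbounded above. Choose $\beta(\theta)$ in this group with the largest such set. As $\mathcal B$ is finite, the choice can be made piecewise constant. Give $\pi_{\beta(\theta)}$ the weight $d\theta/\theta$.

Suppose $\ell_\beta(r)=\psi r$ for some $\beta$ in the group. If $\psi\le\kappa$, the base covers it. Otherwise $\kappa<\psi\le1$, and $\pi_{\beta(\theta)}$ earns at least $\theta r$ for every $\theta\in(\kappa,\psi]$. These policies contribute at least $(\psi-\kappa)r$, and the base supplies the rest.

An empty group is omitted. The total weight is at most

$$\frac1{1-c}+(1-\kappa)+\ln\frac1\kappa=2+\ln\Big(\frac1c-1\Big).$$

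Revenues are nonnegative, so normalizing the weights proves the first claim.

For capacity control, the benchmark $\max_{\beta\in\mathcal B}\Gamma_\beta/\Phi(1/c)$ therefore satisfies the conditions of Proposition 2 for every finite $\mathcal B$. Its numbers $B_j$ increase with $\mathcal B$, and their suprema are the numbers $B_j$ of $\sup_{\beta\ge0}\Gamma_\beta/\Phi(1/c)$. The conditions pass to the supremum, and Proposition 2 provides the SNBL policy. $\square$

An ARM policy can earn much more than its guarantee, and its revenue depends on the arrival order. Theorem 3 therefore does not bound $P_R$. The next proof builds one oversized nested policy that nearly dominates all ARM policies, and then scales its sales down.

**Theorem 4 (Hindsight Tuning).** *For every instance of section 2, there is a deterministic online policy $\pi$ with*

$$R(I;\pi)\ \ge\ \frac{\sup_{\beta\ge0}R(I;x(\beta))}{4+\ln(1/c)}\qquad\text{for all }I\in\Omega.$$

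*Proof.* Put $t=1/c$. If $t\le5$, then $t\le4+\ln t$ and the $c$-competitive policy suffices. Assume $t>5$, and define

$$S=\sum_jf_jL_j,\qquad u=\max\{j\le m:Q_j\le3n\},\qquad v=\min\{j\ge u:T_{j+1}\le S/5\}.$$

These indices exist because $Q_1\le n$ and $T_{m+1}=0$. If $v>u$, then (8) and the choice of $v$ give

$$Y_u(1)\ge Q_{u+1}-n>2n,\qquad T_v>S/5.\tag{12}$$

For $u<j<v$, let $\gamma_j=n/Y_j(1)<1$. Set

$$X'_j=\begin{cases}g_j(1),&j<u,\\ T_u/f_u,&j=u,\\ g_j(\gamma_j),&u<j<v,\\0,&\text{otherwise.}\end{cases}$$

Obtain $X$ from $X'$ by adding $n-\sum_{i<v}L_i$ to bucket $v$.

**Step 1: size of $X$.** It is claimed that

$$\sum_jX_j\le n\,\big(4+\ln(4t/5)\big).\tag{13}$$

If $v=u$, the total is at most $Q_u+n\le4n$. Suppose $v>u$. By (2), $g_j(\gamma_j)\le L_j+n\,g_j(1)/Y_j(1)$. Hence

$$\sum_jX_j\le4n+n\sum_{u<j<v}\frac{Y_j(1)-Y_{j-1}(1)}{Y_j(1)}\le4n+n\ln\frac{Y_{v-1}(1)}{Y_u(1)}.\tag{14}$$

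To bound $Y_{v-1}(1)=\sum_{j<v}(T_j-T_{j+1})/f_j$, put $\tau=(t-1)S$ and split

$$T_j=(T_j-\tau)^++\tau_j,\qquad\tau_j=\min\{T_j,\tau\}.$$

Both parts are nonincreasing in $j$. By (2), $G_j(c)\ge c(T_j-\tau)$. Since $cR^*$ is attainable, Proposition 2 gives $\sum_j\lambda_j(T_j-\tau)^+\le nt$. By (1), the first part contributes at most $nt$ to $Y_{v-1}(1)$.

The second part contributes nothing if $S=0$. Otherwise $\tau_j\le nf_j$, and $\tau_v\ge S/5$ by (12). Its contribution is then at most

$$n\sum_{j<v}\Big(1-\frac{\tau_{j+1}}{\tau_j}\Big)\le n\ln\frac{\tau_1}{\tau_v}\le n\ln\big(5(t-1)\big)\le\tfrac35nt.$$

The last inequality holds at $t=5$ because $\ln20<3$, and for larger $t$ by comparing derivatives. Thus $Y_{v-1}(1)\le\frac85nt$. Together with (12) and (14), this proves (13).

**Step 2: parameters $\beta\ge1$.** By Proposition 5, $x(\beta)$ sells only to classes $1,\dots,u$. Let $k$ be the critical class of $X$ on $I$. If $k>u$, then $X$ accepts all requests in those classes. If $k\le u$, then $F_k(X)\ge T_k$, and Proposition 1(a) gives

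$$R(I;X)\ge S_k(d)+G_k(1)\ge R^*(I).$$

In both cases $R(I;X)\ge R(I;x(\beta))$.

**Step 3: parameters $\beta\le1$.** First, $x_j(\beta)\le X_j$ for every $j<v$. For $j\le u$, this follows from $x_j(\beta)\le g_j(\beta)\le g_j(1)\le X_j$. For $u<j<v$ and $\beta\le\gamma_j$, it follows from $g_j(\beta)\le g_j(\gamma_j)$. For $u<j<v$ and $\beta>\gamma_j$, equation (2) gives $Y_j(\gamma_j)\ge\gamma_jY_j(1)=n$, so

$$x_j(\beta)\le(n-Y_{j-1}(\beta))^+\le(n-Y_{j-1}(\gamma_j))^+\le g_j(\gamma_j).$$

Next, $y_j(\beta)\ge\sum_{i\le j}L_i$ for every $j$. Hence $\sum_{i\ge v}x_i(\beta)\le X_v$. By Proposition 1(b), $X$ earns at least as much as $x(\beta)$ in classes $1,\dots,v$.

In the remaining classes, $x(\beta)$ sells at most $n-\sum_{i\le v}L_i$ units, and so earns at most $T_{v+1}\le S/5$. Combined with Step 2, this gives

$$R(I;x(\beta))\le R(I;X)+S/5\qquad\text{for all }\beta\ge0.\tag{15}$$

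**Step 4: scaling.** By Proposition 1(a), the SNBL policy with bucket vector $L$ earns at least $S$ on every $I\in\Omega$. Simulate it alongside $X$, and put $P=4+\ln t$. When the two simulations accept amounts $\alpha_L$ and $\alpha_X$ of a request, let $\pi$ accept

$$(\alpha_X+\alpha_L/5)/P.$$

This does not exceed the request. By (13) and $\ln(4/5)<-1/5$, total sales do not exceed $n$. The revenue is at least $(R(I;X)+S/5)/P$, and (15) completes the proof. $\square$

Taking expectations shows that the same policy comes within this factor of the best-tuned $\beta$ under every distribution on $\Omega$.

No fixed ARM policy can replace this construction. In the instances of Theorem 2, let $W=W_{m-1}>2$ and $M\to\infty$. A policy must keep class $m$ open to earn anything on $I_m$. Proposition 5 excludes this for $\beta\ge1$, and (2) and (10) then force $\beta\le1/W+o(1)$. On $I_1$, such a policy earns at most $\beta T_1+f_m$, while $\Gamma_1(I_1)=(1-o(1))T_1$. It therefore loses a factor of at least $W-o(1)$, compared with $4+\ln(1+W)$ for the policy of Theorem 4.

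**Corollary 1 (Worst-Case Prices).**

*(a) Over instances with $c\ge1/t$, where $t>1$, the supremum of $P_G$ is $\Phi(t)$.*

*(b) Over instances with $m$ classes, the supremum of $P_G$ is $2+\ln m-o(1)$ as $m\to\infty$.*

*(c) Over instances with $f_1/f_m=\rho>1$, the supremum of $P_G$ lies between $1+\ln(1+\ln\rho)$ and $\Phi(1+\ln\rho)$.*

*In each case, the supremum of $P_R$ lies between that of $P_G$ and $4+\ln t$, with $t=m$ in (b) and $t=1+\ln\rho$ in (c).*

*Proof.* All upper bounds follow from (3) and Theorems 3 and 4. Theorem 2 gives the lower bound in (a).

For (b), let $K=\lfloor m^{1/3}\rfloor$. In (11), take $U_j=1/K$ for $j\le K^2$ and $U_j=1$ otherwise, and let $M\to\infty$. The bound becomes

$$2+\sum_{j=K+1}^{K^2}\frac1j+\sum_{l=1}^{m-1-K^2}\frac1{K+l}=2+\ln m-o(1).$$

For (c), let $r(p)=p\,(1+\ln(\rho/p))$, which increases on $[1,\rho]$. Choose $\rho=p_1>\dots>p_{m-1}=1$. Set $f_j=r(p_j)$ for $j<m$, and $f_m=p_m=1$. Take $n=1$, $U=(1,\dots,1)$ and $L=(0,\dots,0,1)$.

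For $p\in[1,\rho)$, let $\beta=1/\ln(\rho/p)$ and $B=\beta(R^*-p)$. Each unit sold offline contributes at most $(\beta-1)f_i$ to $\beta R^*(d)-S_j(d)$ if its class is $i<j$, and at most $\beta f_j$ otherwise. Moreover $(\beta-1)f_i\le\beta p$, because $1-p/\rho\le\ln(\rho/p)$. Thus $B_{m+1}=0$ and $B_j\le\beta(f_j-p)^+$. By (1),

$$\sum_j\lambda_jB_j\le\beta\int_p^\rho\frac{df}f=1.$$

So $B$ is attainable, and $\Gamma_\beta(I)\ge p$ whenever $R^*(I)\ge r(p)$. It follows that $\sup_\beta\Gamma_\beta(\mathrm{LBH}[D^j])\ge p_j$ for every $j\le m$, using $p\to\rho$ for $j=1$ and $\beta=0$ for $j=m$. Proposition 2 now gives

$$P_G\ge\sum_j\lambda_jp_j=1+\sum_{j<m}\frac{p_j-p_{j+1}}{r(p_j)}.$$

As the partition is refined, the right side tends to $1+\int_1^\rho dp/r(p)=1+\ln(1+\ln\rho)$. $\square$

## 6. Numerical Examples

A small instance shows that one ordinary adjustment can break both the old guarantee and the new one. Let $n=3$, $f=(9,3,1)$, $L=0$ and $U=(3,3,3)$. Consider a sequence $I$ with three units of class 3 followed by three units of class 2, so that $R^*(I)=9$.

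| Parameter | Buckets | $Z(\beta)$ | $\Gamma_\beta(I)$ | Revenue on $I$ |
|---|---|---|---|---|
| $\beta=1/2$ throughout | $(1,1,1)$ | $1/2$ | 4 | 4 |
| $\beta=1$ throughout | $(2,1,0)$ | 6 | 3 | 3 |
| Raised from $1/2$ to $1$ after class 3 | switched | | | 1 |

Table 1: The effect of raising $\beta$ once during booking.

The seat sold in class 3 exhausts the new limit $b_2=1$, so class 2 is refused. Reoptimizing at the time of the change does not help. Selling $\alpha$ units to class 2 gives absolute regret at least $8+6\alpha$ if three units of class 1 follow, whereas refusing class 2 keeps the worst-case regret at 8.

The losses are much smaller when demand bounds are informative. The simulation instance of Lan (2023) has $c\approx0.87$ by Proposition 2, so both of its prices are below $1.16$. Its fare ratio is 3. For that same ratio, Corollary 1(c) gives instances with more classes and wide bounds in which no policy can promise 58% of every guarantee.

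## 7. Conclusion

For continuous single-leg capacity control with demand bounds, the freedom to change the ARM parameter costs exactly $\Phi(1/c)$ in the worst case. Perfect tuning of the closed-form policies gains at most a factor $4+\ln(1/c)$ over one untuned policy, and the logarithmic term cannot be reduced. Protection levels are monotone in the parameter up to a sharp factor of two.

Two questions remain open. The worst-case revenue price is determined only up to its additive constant, which lies asymptotically between 2 and 4. Deterministic policies for indivisible seats are also not covered by the upper bounds, which rely on splitting or randomization.
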